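# A SHORT PROOF OF THE ASYMPTOTIC THEORY OF S-ESTIMATORS OF MULTIVARIATE LOCATION AND COVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Lopuhaä's theorem that multivariate S-estimators have the influence function and the normal limit of the corresponding M-estimators. The hypotheses are his, or weaker. The function $\rho$ is twice continuously differentiable, strictly increasing up to a cutoff and constant beyond it. The distribution puts mass less than $1-b_0/\sup\rho$ on each hyperplane, where $b_0$ is the level of the constraint. At this distribution the S-functional is unique and the estimating equations have a nonsingular derivative. We take an affine map as the unknown. Existence and continuity then follow because a star-shaped set contains no ray, and one identity gives both the influence function and asymptotic normality.

*AMS subject classifications.* 62F35, 62H12.

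*Key words and phrases.* S-estimators, M-estimators, affine maps, influence function, asymptotic normality.

## 1. Introduction and preliminaries

S-estimators originate in the work of Rousseeuw and Yohai (1984) on regression, and Davies (1987) studied their counterparts for multivariate location and covariance. Lopuhaä (1989), cited below as [L], found that these solve M-estimating equations. His main results, Theorems 3.3 and 4.1 of [L], give their influence function and their normal limit at distributions that need not be elliptical.

The proof in [L] has a global and a local part. The global part bounds in turn the smallest eigenvalue, the largest eigenvalue and the location. It transfers these bounds to nearby distributions by Ranga Rao's (1962) theorem on uniform convergence over convex sets. The local part uses Lagrange multipliers, an implicit function theorem for the influence function, and Huber's (1967) theorem for asymptotic normality. Lopuhaä, Gares and Ruiz-Gazen (2023) retain the same global argument in their extension to structured covariances. The local part can be shortened by the classical mean value argument, as developed for M-functionals by Clarke (1983) and by Fasano, Maronna, Sued and Yohai (2012). That argument, however, presupposes the continuity that the global part supplies.

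Here we prove both parts from the beginning, with the standardizing map $x\mapsto Ax+a$ as the unknown and with singular $A$ allowed. The feasible maps form a closed star-shaped subset of a vector space, and the only way for them to degenerate is to become unbounded. This would produce a feasible ray, and hence a hyperplane with too much mass. That one observation replaces the three bounds and Ranga Rao's theorem. It also removes the assumption in [L] that boundaries of convex sets have probability zero. In the same coordinates, the M-estimating equations come from one derivative in one real variable. A single mean value identity then gives local uniqueness, the influence function and asymptotic normality. From probability theory we use only the portmanteau theorem, the almost sure weak convergence of empirical distributions, the central limit theorem and Slutsky's lemma.

The theorems are Lopuhaä's, and several of the devices have earlier sources.

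- Describing ellipsoids by affine maps is customary for the Löwner–John ellipsoid [Boyd and Vandenberghe (2004), Section 8.4].
- The ray argument is that of recession directions [Rockafellar (1970), Section 8].
- Conditions on the mass of hyperplanes are used for related functionals by Kent and Tyler (1996) and Fasano et al. (2012).
- Minimizing at a fixed determinant is the viewpoint of Tatsuoka and Tyler (2000).
- The comparison with a rescaled solution in Theorem 3.1 is taken from [L].

The estimating equations are derived in Section 2. The results of Sections 3–5 are proved in the Appendix.

Let $\Theta$ be the set of pairs $\theta=(t,C)$ with $t\in\mathbb R^p$ and $C$ a positive definite symmetric $p\times p$ matrix. It is an open convex subset of $\mathbb R^{p+p(p+1)/2}$. We put $d(x;\theta)=\{(x-t)^TC^{-1}(x-t)\}^{1/2}$. The point mass at $x$ is $\Delta_x$, and $\Rightarrow$ denotes weak convergence. We use weak convergence in the following form.

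**(W)** *If $G_k\Rightarrow F$, and the continuous functions $h_k$ are bounded by one constant $c$ and converge to $h$ uniformly on compact sets, then $\int h_k\,dG_k\to\int h\,dF$.*

Indeed, $\int h\,dG_k\to\int h\,dF$. For any open ball $O$ the portmanteau theorem gives $\limsup\int|h_k-h|\,dG_k\le 2c\,F(O^c)$, which is arbitrarily small for large $O$.

## 2. Definitions

### 2.1. *M-estimators*

Given a function $\Psi$ on $\mathbb R^p\times\Theta$ and a distribution $G$, write

$$\lambda_G(\theta)=\int\Psi(x,\theta)\,dG(x).$$

An M-estimate is a zero of $\lambda_{F_n}$, where $F_n$ is the empirical distribution of the sample. Following Maronna (1976) and Huber (1981), the function $\Psi$ for location and covariance is built from weights that depend on $d=d(x;\theta)$. We need the form

$$\Psi(x,\theta)=\Big(u(d)(x-t),\ \ p\,u(d)(x-t)(x-t)^T-v(d)\,C\Big).\tag{2.1}$$

### 2.2. *S-estimators*

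Throughout, $\rho:\mathbb R\to[0,\infty)$ satisfies two conditions.

**(R1)** $\rho$ is even, $\rho(0)=0$, and $\psi=\rho'$ exists and is continuous.

**(R2)** For some $c_0>0$, $\rho$ increases strictly on $[0,c_0]$ and equals $a_0=\rho(c_0)$ on $[c_0,\infty)$.

Fix $0<b_0<a_0$ and put $r=b_0/a_0$.

**Definition 2.1.** For a distribution $G$ on $\mathbb R^p$, problem $(\mathscr P_G)$ asks for a point $\theta=(t,C)\in\Theta$ that minimizes $\det C$ under the constraint

$$\int\rho\big(d(x;\theta)\big)\,dG(x)=b_0 .$$

A solution of $(\mathscr P_{F_n})$ is an S-estimate. When $(\mathscr P_G)$ has exactly one solution, we denote it by $S(G)$.

Consider the vector space of all affine maps $Lx=Ax+a$ of $\mathbb R^p$, with any norm, and put

$$D(L)=|\det A|,\qquad J_G(L)=\int\rho(\|Lx\|)\,dG(x),\qquad K_G=\{L:J_G(L)\le b_0\}.$$

By (W),

$$G_k\Rightarrow F\ \text{ and }\ L_k\to L\quad\text{imply}\quad J_{G_k}(L_k)\to J_F(L).\tag{2.2}$$

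In particular $K_G$ is closed, and it contains a neighbourhood of the zero map. Since $\rho$ is monotone on $[0,\infty)$, the set $K_G$ is star-shaped: it contains $sL$ whenever it contains $L$ and $0\le s\le1$. By bounded convergence,

$$\lim_{s\to\infty}J_G(sL)=a_0\,G\{x:Lx\ne0\}.\tag{2.3}$$

Call $L$ *$G$-optimal* if it maximizes $D$ on $K_G$. Such a map is invertible. The continuous map

$$L\mapsto\theta(L)=\big(-A^{-1}a,\ (A^TA)^{-1}\big)$$

takes the invertible maps onto $\Theta$. For $(t,C)=\theta(L)$ we have $d(x;\theta(L))=\|Lx\|$ and $\det C=D(L)^{-2}$. Thus $(\mathscr P_G)$ amounts to maximizing $D$ over the invertible maps with $J_G=b_0$.

Suppose that $L$ is invertible and $J_G(L)<b_0$. After a small change of $a$, which preserves $D(L)$ and the strict inequality, the zero of $L$ is not an atom of $G$. Then (2.3) and continuity give $J_G(sL)=b_0$ for some $s>1$. So an invertible map with $J_G<b_0$ is always beaten in determinant by a map with $J_G=b_0$. We have proved the following.

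**Lemma 2.1.** *The solutions of $(\mathscr P_G)$ are exactly the points $\theta(L)$ with $L$ $G$-optimal. If $L$ is $G$-optimal and $D(L')=D(L)$, then $J_G(L')\ge b_0=J_G(L)$.*

### 2.3. *From S-estimators to M-estimators*

From now on, take in (2.1)

$$u(y)=\psi(y)/y,\qquad v(y)=\psi(y)y-\rho(y)+b_0 .$$

The value $u(0)$ does not affect $\Psi$. As $\psi(0)=0$, the function $z\mapsto\rho(\|z\|)$ has the continuous gradient $w(z)=u(\|z\|)z$, which vanishes for $\|z\|\ge c_0$. Define

$$g(z)=\big(g_1(z),g_2(z)\big)=\Big(w(z),\ \ p\,w(z)z^T-z^Tw(z)\,I+\big(\rho(\|z\|)-b_0\big)I\Big).$$

For any $B$ with $BB^T=C$,

$$\Psi(x,\theta)=\big(Bg_1(z),\ Bg_2(z)B^T\big),\qquad z=B^{-1}(x-t).\tag{2.4}$$

Let $L$ be $G$-optimal, let $m\in\mathbb R^p$, and let $V$ be a matrix of trace zero. The maps $L_sx=\exp(sV)Lx+sm$ all have $D(L_s)=D(L)$. By Lemma 2.1, the function $s\mapsto J_G(L_s)$ is minimal at $s=0$. We may differentiate under the integral, since for $|s|\le1$ the integrand is continuously differentiable and equals $a_0$ for all $x$ outside a fixed ball. With $z=Lx$, this gives

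$$\int w(z)^T(Vz+m)\,dG(x)=0 .$$

Hence $\int w(z)\,dG=0$. Moreover, the matrix $W=\int w(z)z^T\,dG$ is orthogonal to all matrices of trace zero, so $pW=(\operatorname{tr}W)I$. Together with $J_G(L)=b_0$, these relations say that $\int g(Lx)\,dG(x)=0$. Taking $B=A^{-1}$ in (2.4), we obtain the first-order conditions of [L].

**Theorem 2.1.** *Under* (R1) *and* (R2), *for any distribution $G$, every solution $\theta$ of $(\mathscr P_G)$ satisfies $\lambda_G(\theta)=0$.*

## 3. S-functionals and their influence function

Existence requires only the following condition on the distribution $F$.

**(H)** $F(H)<1-r$ for every affine hyperplane $H\subset\mathbb R^p$.

Condition $(\mathrm C_\varepsilon)$ of [L], which is imposed there for some $\varepsilon\le1-r$, gives $F(H)<\varepsilon$ for every hyperplane. It therefore implies (H).

**Theorem 3.1.** *Assume* (R1), (R2) *and* (H), *and let $G_k\Rightarrow F$. Then $(\mathscr P_F)$ has a solution, and so does $(\mathscr P_{G_k})$ for all large $k$. If the solution $\theta_0$ of $(\mathscr P_F)$ is unique, then every choice of solutions $\theta_k$ of $(\mathscr P_{G_k})$ converges to $\theta_0$.*

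To go further we need a second derivative of $\rho$.

**(R3)** $\psi'$ exists and is continuous.

We then put $u(0)=\psi'(0)$. The functions $\psi'$ and $u$ are bounded and continuous, so this is condition (R3) of [L]. It makes $\lambda_F$ differentiable (Lemma 3.2). The remaining results assume:

**(A)** Conditions (R1)–(R3) and (H) hold, $(\mathscr P_F)$ has a unique solution $\theta_0$, and $\Lambda=\lambda_F'(\theta_0)$ is nonsingular.

The hypotheses of Theorems 3.3 and 4.1 of [L] imply (A).

**Theorem 3.2.** *Assume* (A) *and let $G_k\Rightarrow F$. For all large $k$, problem $(\mathscr P_{G_k})$ has exactly one solution, and there are matrices $\Lambda_k\to\Lambda$ such that*

$$S(G_k)-\theta_0=-\Lambda_k^{-1}\int\Psi(x,\theta_0)\,dG_k(x).\tag{3.1}$$

Contamination by a point mass is a special case.

**Theorem 3.3.** *Assume* (A). *For every $x\in\mathbb R^p$, the value $S((1-h)F+h\Delta_x)$ is defined for all small $h>0$, and*

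$$\mathrm{IF}(x;S,F)=\lim_{h\downarrow0}\frac{S((1-h)F+h\Delta_x)-S(F)}{h}=-\Lambda^{-1}\Psi(x,\theta_0).$$

*This function of $x$ is bounded.*

**Remark 3.1.** Theorem 3.3 fails whenever (H) fails. Suppose that $F(H)\ge1-r$, where we may choose coordinates so that $H=\{y:y_p=0\}$. For $x\in H$ and $0<h<1$, the distribution $G=(1-h)F+h\Delta_x$ has $G(H)>1-r$. The map $L=\operatorname{diag}(\varepsilon,\dots,\varepsilon,\eta)$ satisfies

$$J_G(L)\le\int\rho(\varepsilon\|y\|)\,dG(y)+a_0\big(1-G(H)\big)<b_0$$

for a small $\varepsilon>0$ and all $\eta$. So $D$ is unbounded on $K_G$, and by Lemma 2.1 problem $(\mathscr P_G)$ has no solution.

## 4. Asymptotic normality

Let $X_1,X_2,\dots$ be independent with distribution $F$. Then $F_n\Rightarrow F$ almost surely. Under (A), Theorem 3.2 shows that, with probability one, the S-estimate exists and is unique for all large $n$. Let $\theta_n=(t_n,C_n)$ be a measurable choice of solution of $(\mathscr P_{F_n})$, with an arbitrary fixed value if there is none.

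**Theorem 4.1.** *Assume* (A). *Then $\theta_n\to\theta_0$ almost surely, and $n^{1/2}(\theta_n-\theta_0)$ converges in distribution to*

$$N\big(0,\ \Lambda^{-1}M\Lambda^{-T}\big),$$

*where $M$ is the covariance matrix of $\Psi(X_1,\theta_0)$.*

## 5. Elliptical distributions

This section is not needed for the theorems above. It recovers the explicit formulas in Corollaries 5.1 and 5.2 of [L].

Let $X$ have a distribution $F$ with density $(\det\Sigma)^{-1/2}f\big(d^2(x;\mu,\Sigma)\big)$. Put $R=d(X;\mu,\Sigma)$ and take $b_0=\mathbb E\rho(R)$, assumed to be less than $a_0$. Condition (H) holds because $F$ has a density. Like [L], we need $(\mu,\Sigma)$ to be the only solution of $(\mathscr P_F)$. By Theorem 1 of Davies (1987), this is so if $f$ is nonincreasing and there is an $s_0\in(0,c_0^2)$ with $f(s)>f(s_0)>f(s')$ whenever $s<s_0<s'$.

Define

$$\alpha=\frac1p\,\mathbb E\psi^2(R),\qquad \beta=\mathbb E\Big[\Big(1-\frac1p\Big)u(R)+\frac1p\,\psi'(R)\Big],$$

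$$\gamma=\frac{\mathbb E\big[\psi'(R)R^2+(p+1)\psi(R)R\big]}{p+2},\qquad \delta=\mathbb E\big[\psi(R)R\big].$$

Conditions (5.2) of [L] imply $\beta>0$ and $\gamma>0$. Below, vec stacks the columns of a matrix, and $\mathbf K_{p,p}$ is the matrix that takes $\operatorname{vec}V$ to $\operatorname{vec}V^T$.

**Corollary 5.1.** *Assume* (R1)–(R3). *Suppose that $(\mu,\Sigma)$ is the only solution of $(\mathscr P_F)$ and that $\beta\gamma\ne0$. Then $\delta>0$ and* (A) *holds. With $d=d(x;\mu,\Sigma)$, the two components of the influence function are*

$$\begin{aligned}
\mathrm{IF}(x;t,F)&=\frac{u(d)}{\beta}(x-\mu),\\
\mathrm{IF}(x;C,F)&=\frac{u(d)}{\gamma}\Big(p(x-\mu)(x-\mu)^T-d^2\Sigma\Big)+\frac2\delta\big(\rho(d)-b_0\big)\Sigma .
\end{aligned}\tag{5.1}$$

*The normal limits of $n^{1/2}(t_n-\mu)$ and $n^{1/2}\operatorname{vec}(C_n-\Sigma)$ are independent. Their covariance matrices are $(\alpha/\beta^2)\Sigma$ and*

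$$\sigma_1(I+\mathbf K_{p,p})(\Sigma\otimes\Sigma)+\sigma_2\operatorname{vec}(\Sigma)\operatorname{vec}(\Sigma)^T,\tag{5.2}$$

*where*

$$\sigma_1=\frac{p\,\mathbb E[\psi^2(R)R^2]}{(p+2)\gamma^2},\qquad \sigma_2=-\frac2p\,\sigma_1+\frac{4\,\mathbb E(\rho(R)-b_0)^2}{\delta^2}.$$

## APPENDIX

The first lemma contains all the compactness that is needed.

**Lemma 3.1.** *Assume* (R1), (R2) *and* (H), *and let $G_k\Rightarrow F$. Then one bounded set contains $K_{G_k}$ for all large $k$.*

**Proof.** Otherwise, along a subsequence, there are $L_k\in K_{G_k}$ with $\|L_k\|\to\infty$ and $N_k=L_k/\|L_k\|\to N\ne0$. Fix $s>0$. Since $K_{G_k}$ is star-shaped, it eventually contains $sN_k$. So $J_F(sN)\le b_0$ by (2.2). Letting $s\to\infty$ and using (2.3), we find $F\{x:Nx=0\}\ge1-r$. But the zeros of a nonzero affine map lie in a hyperplane, so this contradicts (H). □

**Proof of Theorem 3.1.** By Lemma 3.1, the closed set $K_{G_k}$ is compact for all large $k$. The constant sequence $F$ shows that $K_F$ is compact too. The continuous function $D$ attains its maximum on these sets, and Lemma 2.1 gives existence.

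Now suppose that $\theta_0$ is unique. Write $\theta_0=\theta(L_0)$ and $\theta_k=\theta(L_k)$ with optimal maps $L_0$ and $L_k$. Since $J_F(L_0)=b_0$, the set $\{x:\|L_0x\|<c_0\}$ has $F$-mass at least $1-r$. By (H), some of this mass lies away from the single zero of $L_0$. Hence (R2) gives $J_F(sL_0)<b_0$ for each $0<s<1$. By (2.2), $sL_0\in K_{G_k}$ for all large $k$, and then $D(L_k)\ge s^pD(L_0)$.

Letting $s\uparrow1$, we see that every limit point $L$ of $(L_k)$ has $D(L)\ge D(L_0)$. Also $L\in K_F$, by (2.2). So $L$ is $F$-optimal, and $\theta(L)=\theta_0$. As $(L_k)$ is bounded by Lemma 3.1, it follows that $\theta_k\to\theta_0$. □

**Lemma 3.2.** *Under* (R1)–(R3), *each $\lambda_G$ is continuously differentiable, and $\lambda_G'$ is bounded on compact subsets of $\Theta$, uniformly in $G$. If $G_k\Rightarrow F$ and $\theta_k\to\theta$ in $\Theta$, then $\lambda_{G_k}'(\theta_k)\to\lambda_F'(\theta)$.*

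**Proof.** For $z\ne0$,

$$w'(z)=u(\|z\|)\,I+\big(\psi'(\|z\|)-u(\|z\|)\big)\frac{zz^T}{\|z\|^2}.\tag{A.1}$$

As $z\to0$, this tends to $u(0)I=w'(0)$. So $w$, and hence $g$, is continuously differentiable. In (2.4) take for $B$ the Cholesky factor, which is a smooth function of $C$. This shows that $\Psi$ is continuously differentiable in $(x,\theta)$.

For $\theta$ in a compact set, the ellipsoids $\{x:d(x;\theta)\le c_0\}$ lie in one ball, and outside that ball $\Psi(x,\theta)=(0,(a_0-b_0)C)$. So $\partial\Psi/\partial\theta$ is bounded for such $\theta$, uniformly in $x$, and $\lambda_G'=\int(\partial\Psi/\partial\theta)\,dG$. The last assertion is now an instance of (W). □

**Proof of Theorem 3.2.** Let $\theta_k$ and $\tau_k$ be any sequences in $\Theta$ that tend to $\theta_0$. Since $\Theta$ is convex,

$$\lambda_{G_k}(\theta_k)-\lambda_{G_k}(\tau_k)=\Lambda_k(\theta_k-\tau_k),\qquad \Lambda_k=\int_0^1\lambda_{G_k}'\big(\tau_k+s(\theta_k-\tau_k)\big)\,ds.\tag{A.2}$$

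By Lemma 3.2 and bounded convergence, $\Lambda_k\to\Lambda$. So $\Lambda_k$ is eventually nonsingular.

First let $\theta_k$ and $\tau_k$ both be solutions of $(\mathscr P_{G_k})$, chosen distinct whenever possible. By Theorem 3.1 they exist for large $k$ and tend to $\theta_0$. The left side of (A.2) is zero by Theorem 2.1, so eventually $\theta_k=\tau_k$. This proves uniqueness.

Next take $\theta_k=S(G_k)$ and $\tau_k=\theta_0$. Then (A.2) becomes (3.1). □

**Proof of Theorem 3.3.** For any sequence $h_k\downarrow0$, we have $G_k=(1-h_k)F+h_k\Delta_x\Rightarrow F$. Since $\lambda_F(\theta_0)=0$ by Theorem 2.1, the integral in (3.1) equals $h_k\Psi(x,\theta_0)$. Divide (3.1) by $h_k$ and let $k\to\infty$. The limit is bounded in $x$ because $g$ is bounded. □

**Proof of Theorem 4.1.** Apply Theorems 3.1 and 3.2 along each sample path on which $F_n\Rightarrow F$. Almost surely $\theta_n\to\theta_0$ and, for all large $n$,

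$$n^{1/2}(\theta_n-\theta_0)=-\Lambda_n^{-1}\,n^{-1/2}\sum_{i=1}^n\Psi(X_i,\theta_0).$$

Here $\Lambda_n$ is the random matrix in (A.2) with $\tau_n=\theta_0$, and $\Lambda_n\to\Lambda$ almost surely. The summands are independent, identically distributed and bounded, and they have mean zero by Theorem 2.1. The central limit theorem and Slutsky's lemma finish the proof. □

This completes the proof of the main results. Only the computation for elliptical distributions remains.

**Proof of Corollary 5.1.** By affine equivariance we may take $(\mu,\Sigma)=(0,I)$. Then $X=RU$, where $U$ is uniform on the unit sphere and independent of $R$. For a symmetric matrix $V$, put $V_0=V-(\operatorname{tr}V/p)I$ and $q=U^TVU$. The second and fourth moments of $U$ are given by

$$\mathbb E\,UU^T=\frac Ip,\qquad \mathbb E\,qUU^T=\frac{2V+(\operatorname{tr}V)I}{p(p+2)}.\tag{A.3}$$

We have $\psi\ge0$ on $(0,\infty)$, so $\psi'$ vanishes at every zero of $\psi$ there. If $\delta=0$, then $\psi(R)=\psi'(R)=0$ almost surely, which contradicts $\beta\ne0$. Thus $\delta>0$.

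To find $\Lambda$, use (2.4) along the curve $t=sm$, $B=I+sV/2$. The corresponding curve in $\Theta$ has velocity $(m,V)$ at $s=0$. The outer factors $B$ contribute nothing to the derivative, since $\mathbb Eg(X)=0$. Hence

$$\Lambda(m,V)=-\mathbb E\big[g'(X)(m+VX/2)\big].$$

As $g_1$ is odd and $g_2$ is even, $\mathbb E[g_1'(X)VX]=0$ and $\mathbb E[g_2'(X)m]=0$. By (A.1), $\mathbb Eg_1'(X)=\beta I$. Differentiating

$$g_2(x)=u(\|x\|)\big(pxx^T-\|x\|^2I\big)+\big(\rho(\|x\|)-b_0\big)I$$

in the direction $Vx$ gives

$$g_2'(X)VX=\big(\psi'(R)R^2-\psi(R)R\big)\,q\,(pUU^T-I)+\psi(R)R\,\big(pVUU^T+pUU^TV-qI\big).$$

By (A.3), the mean of this matrix is $2\gamma V_0+(\delta/p)(\operatorname{tr}V)I$. Therefore

$$\Lambda(m,V)=-\Big(\beta m,\ \ \gamma V_0+\frac{\delta}{2p}(\operatorname{tr}V)\,I\Big).$$

This map is nonsingular, so (A) holds. Applying $-\Lambda^{-1}$ to $g(x)$ gives (5.1).

By Theorems 3.3 and 4.1, the limiting covariance is that of $\mathrm{IF}(X;S,F)$. From (5.1),

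$$m^T\mathrm{IF}(X;t,F)+\operatorname{tr}\big(V\,\mathrm{IF}(X;C,F)\big)=\frac{\psi(R)}{\beta}\,m^TU+\frac{p\,\psi(R)R}{\gamma}\,U^TV_0U+\frac{2\big(\rho(R)-b_0\big)}{\delta}\operatorname{tr}V .$$

The three terms are uncorrelated, since $m^TU$, $U^TV_0U$ and their product have mean zero and are independent of $R$. By (A.3) and the identity $\operatorname{tr}V_0^2=\operatorname{tr}V^2-(\operatorname{tr}V)^2/p$, the variance of their sum is

$$\frac{\alpha}{\beta^2}\|m\|^2+2\sigma_1\operatorname{tr}V^2+\sigma_2(\operatorname{tr}V)^2 .$$

There is no term involving both $m$ and $V$, so the two normal limits are independent. The terms displayed are the quadratic forms of $(\alpha/\beta^2)I$ and of (5.2) with $\Sigma=I$. □
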